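\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{lema}{Lemma}
\renewcommand{\thelema}{A.\arabic{lema}}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\newcommand{\rmT}{{\rm T}}
\newcommand{\BBR}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\SA}{{\mathcal A}}
\newcommand{\SB}{{\mathcal B}}
\newcommand{\SD}{{\mathcal D}}
\newcommand{\SE}{{\mathcal E}}
\newcommand{\SF}{{\mathcal F}}
\newcommand{\nh}{{\hat n}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Convergence of Extended Least Squares to a Deterministic Equivalent Model under Sufficient Overparameterization}
\author{Claude}
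\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An input/output model of excessive order can represent the true system in infinitely many equivalent ways. With noise-free, exciting data, recursive least squares selects the representation closest to its initial guess. This work asks which representation is selected from noisy data by extended least squares (ELS), run without projection or other modification. The data are stationary and come from an invertible multivariable ARMAX system with a full-rank input and i.i.d.\ innovations having moments of all orders. For every sufficiently high model order, and for every order at least the true one when the equation noise is white, we prove that ELS converges almost surely to a deterministic equivalent model that does not depend on the initialization. No positive real condition is imposed on the true system. The residual errors of ELS excite the unidentifiable directions at the exact rate $\log k$, and the limit minimizes a regularization term generated by these errors. In those directions the estimation error, multiplied by $\sqrt{\log k}$, has a nondegenerate Gaussian limit.
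\end{abstract}

\section{Introduction}

Recursive least squares (RLS) and its variants are the usual means of identifying input/output models online \cite{LS,CG}. Since the true order is rarely known, the model order is often chosen too high. The true system then corresponds to an affine family of equivalent models, which differ by pole-zero cancellations. Lai and Bernstein \cite{LB} determined which of these RLS selects from noise-free, exciting data: it is the one that minimizes the regularization term, and so it depends on the initialization. The selection matters in applications because it fixes the cancelled modes of the identified model \cite{Lee}.

This paper studies the same question in the presence of noise. Sensor noise and colored disturbances bias RLS, and the standard remedy is extended least squares (ELS), which appends past residuals to the regressor. Under a positive real condition, the squared estimation error of ELS is $O(\log\lambda_{\max}/\lambda_{\min})$, where $\lambda_{\max}$ and $\lambda_{\min}$ are the extreme eigenvalues of the information matrix \cite{LW,CG}. It is also known that the positive real condition can be met by raising the model order \cite{SF}; see \cite{GH} for a related use of long regressions. However, raising the order destroys identifiability, and these results then do not show that the coefficients computed by ELS converge. Xia and Moore \cite{XM} obtained convergence, with cancellations at the origin, by adding random perturbations to the regressor. To our knowledge, the limit of the unmodified algorithm has not been determined.

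Our main result, Theorem \ref{theo: main}, determines this limit for stationary ARMAX data satisfying (A1)--(A3) below, provided that the model order is sufficiently high or the equation noise is white. The answer differs from the noise-free one in three ways. First, the initialization is forgotten. Second, the limit minimizes a weighted norm of the noise coefficients, whose weight is produced by the algorithm and solves a fixed-point equation. With colored noise and high order, it is not the true model padded with zeros. Third, the error after $k$ samples is of order $1/\sqrt{\log k}$ in distribution, compared with $1/k$ in \cite{LB}.

The closest phenomenon that we know of was found by Liu \cite{Liu} for the self-tuning regulator with white noise. There, adaptation errors supply logarithmic information about one unidentifiable scale parameter, and its estimate converges to the true value with a Gaussian limit law. In the present problem there are arbitrarily many unidentifiable directions, no point of the equivalent family is singled out by the data, and the limit itself has to be found. Our proof uses the energy estimate of \cite{LW}, the multivariate Levinson recursion \cite{Whittle}, and the Poisson equation method of stochastic approximation \cite{BMP}.

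Section \ref{sec: model} gives the system and the assumptions, and Section \ref{sec: equiv} describes the equivalent models. Section \ref{sec: id} analyzes ELS. It first establishes self-excitation and boundedness at every order for which a positive real condition holds, and then proves convergence and the central limit theorem.

\section{Input/Output Modeling with Noise}
\label{sec: model}

Let $n\ge0$, $m\ge0$, and $p\ge1$, and let $q$ be the delay operator. The input $u_k\in\BBR^m$ and output $y_k\in\BBR^p$ satisfy, for all integers $k$,
\begin{equation}
\label{eqn: system}
F(q)y_k=G(q)u_k+C(q)w_k,
\end{equation}
where $F$, $G$, and $C$ are matrix polynomials of degree at most $n$ with $F(0)=C(0)=I$. They need not be coprime. We assume the following throughout.
\begin{itemize}
\item[(A1)] The sequences $v_k\in\BBR^m$ and $w_k\in\BBR^p$ are independent of each other. Each is i.i.d.\ with zero mean, positive-definite covariance, and finite moments of all orders. We write $\Sigma\triangleq\E w_kw_k^\rmT$.
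\item[(A2)] $\col(u_k,y_k)=\sum_{j\ge0}L_j\col(v_{k-j},w_{k-j})$, where the matrices $L_j$ decay exponentially, and $u_k-v_k$ involves only the terms with $j\ge1$.
\item[(A3)] $\det C(x)\ne0$ for all complex $|x|\le1$.
\end{itemize}
Assumption (A2) allows a stable plant with a white or ARMA input. It also allows an unstable plant under stabilizing, strictly causal linear feedback with additive excitation $v_k$. A stable model of the form in \cite{LB}, observed through white sensor noise, corresponds to $C=F$.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the induced norm. Throughout, $s\triangleq\log k$ and $s_i\triangleq\log i$. Unless stated otherwise, asymptotic relations hold almost surely as $k\to\infty$, with constants that may depend on the sample path and the model order. The notation $O(k^{a+})$ means $O(k^{a'})$ for every $a'>a$, and similarly for $O(s^{a+})$. By the Borel--Cantelli lemma, a stationary sequence with all moments is $O(k^{0+})$. Sums over $i<k$ start at $0$, or at $2$ if they contain negative powers of $i$ or logarithms. A sequence is \emph{predictable} if its $k$th term is measurable with respect to the $\sigma$-field $\SF_k$ generated by all $v_i$ and by the $w_i$ with $i<k$.

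\section{Equivalence of Input/Output Models with Noise}
\label{sec: equiv}

Fix a model order $\nh\ge\max\{n,1\}$, and let $N\triangleq(2p+m)\nh+m$. A model is a matrix
\[
\theta=\begin{bmatrix}\hat F_1&\cdots&\hat F_\nh&\hat G_0&\cdots&\hat G_\nh&\hat C_1&\cdots&\hat C_\nh\end{bmatrix}\in\BBR^{p\times N},
\]
which lists the coefficients of polynomials $\hat F,\hat G,\hat C$ with $\hat F(0)=\hat C(0)=I$. Let $J\in\BBR^{N\times p\nh}$ select the noise coefficients, so that $\theta J=[\hat C_1\ \cdots\ \hat C_\nh]$. Define the ideal regressor
\[
\phi_k^\circ\triangleq\col(-y_{k-1},\dots,-y_{k-\nh},u_k,\dots,u_{k-\nh},w_{k-1},\dots,w_{k-\nh}).
\]

\begin{defn}
The model $\theta$ is \textbf{equivalent} to \eqref{eqn: system} if $\hat F^{-1}[\hat G\ \ \hat C]=F^{-1}[G\ \ C]$. The set of equivalent models is denoted by $\SE$, and $\eps\triangleq\min_{\theta\in\SE}|\theta J|$.
\end{defn}

The set $\SE$ is affine and contains the true coefficients padded with zeros. Proposition \ref{prop: equiv} relates it to the ideal regressor.

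\begin{prop}
\label{prop: equiv}
A model $\theta$ belongs to $\SE$ if and only if $y_k=\theta\phi_k^\circ+w_k$ almost surely. The map $\theta\mapsto\theta J$ is injective on $\SE$. Moreover, $\eps\to0$ exponentially as $\nh\to\infty$, and $\eps=0$ if $C=I$.
\end{prop}

\begin{proof}
Let $\mathcal T$ be the power series that maps $(v,w)$ to $(u,w)$. By (A2), $\mathcal T(0)=I$, so $\mathcal T$ is invertible as a formal power series. The process $y_k-\theta\phi_k^\circ-w_k$ has the series $(\hat FF^{-1}[G\ \ C]-[\hat G\ \ \hat C])\mathcal T$. This proves the first claim. On $\SE$ we have $[\hat F\ \ \hat G]=\hat CC^{-1}[F\ \ G]$, which proves the second. Finally, let $D$ be the Taylor polynomial of $C^{-1}$ of degree $\nh-n$. Then $(DF,DG,DC)$ is an equivalent model, and $DC-I=(D-C^{-1})C$ is exponentially small by (A3). It is zero if $C=I$.
\end{proof}

Let $r$ be the rank of the covariance of $\phi_k^\circ$, and let $\nu\triangleq N-r$. Multiplying $(F,G,C)$ by an arbitrary $D$ of degree at most $\nh-n$ with $D(0)=I$ shows that $\nu\ge p(\nh-n)$. By Proposition \ref{prop: equiv}, we can choose $T\in\BBR^{r\times N}$ and $K\in\BBR^{\nu\times N}$ such that
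\begin{equation}
\label{eqn: coordinates}
\psi_k\triangleq T\phi_k^\circ,\qquad \E\psi_k\psi_k^\rmT=I,\qquad K\phi_k^\circ=0,\qquad \Lambda\triangleq KJ,\qquad \Lambda\Lambda^\rmT=I.
\end{equation}
The rows of $T$ and $K$ together form a basis. For any $\bar\theta\in\SE$, we have $\SE=\{\bar\theta+\delta K:\delta\in\BBR^{p\times\nu}\}$. If $\nu=0$, then all terms containing $K$ or $\Lambda$ are absent.

Proposition \ref{prop: Theta} describes the equivalent model whose noise coefficients have the least weighted norm. It is the counterpart of \cite[Proposition 6]{LB}.

\begin{prop}
\label{prop: Theta}
Let $S\in\BBR^{p\nh\times p\nh}$ be positive definite. Then $\tr(\theta JSJ^\rmT\theta^\rmT)$ has the unique minimizer
\begin{equation}
\label{eqn: Theta}
\Theta(S)\triangleq\bar\theta-\bar\theta JS\Lambda^\rmT(\Lambda S\Lambda^\rmT)^{-1}K
\end{equation}
over $\SE$. It satisfies $\Theta(S)JS\Lambda^\rmT=0$ and $|\Theta(S)J|\le\eps\sqrt{\lambda_{\max}(S)/\lambda_{\min}(S)}$.
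\end{prop}

\begin{proof}
With $\theta=\bar\theta+\delta K$, the cost is strictly convex in $\delta$, and its gradient vanishes exactly when $\theta JS\Lambda^\rmT=0$. This gives \eqref{eqn: Theta}. The minimum lies between $\lambda_{\min}(S)|\Theta(S)J|^2$ and $\lambda_{\max}(S)\eps^2$.
\end{proof}

\section{Online Identification using Extended Least Squares}
\label{sec: id}

An \emph{initialization} consists of arbitrary deterministic $\theta_0\in\BBR^{p\times N}$, positive-definite $P_0\in\BBR^{N\times N}$, and $\hat w_{-1},\dots,\hat w_{-\nh}\in\BBR^p$. Let $\phi_k$ be obtained from $\phi_k^\circ$ by replacing each $w_i$ with $\hat w_i$. For all $k\ge0$, ELS with a posteriori residuals is given by
\begin{align}
P_{k+1}^{-1}&=P_k^{-1}+\phi_k\phi_k^\rmT, & e_k&=y_k-\theta_k\phi_k,\label{eqn: ELS1}\\
\theta_{k+1}&=\theta_k+e_k\phi_k^\rmT P_{k+1}, & \hat w_k&=y_k-\theta_{k+1}\phi_k.\label{eqn: ELS2}
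\end{align}
Let $d_k\triangleq\phi_k^\rmT P_{k+1}\phi_k$. The usual RLS identities give $\hat w_k=(1-d_k)e_k$ and
\begin{equation}
\label{eqn: leverage}
1-d_k=(1+\phi_k^\rmT P_k\phi_k)^{-1}=\det P_{k+1}/\det P_k.
\end{equation}
They also show that $\theta_k$ minimizes
\begin{equation}
\label{eqn: cost}
\sum_{i<k}|y_i-\theta\phi_i|^2+\tr[(\theta-\theta_0)P_0^{-1}(\theta-\theta_0)^\rmT],
\end{equation}
and that the minimum equals $\sum_{i<k}(1-d_i)|e_i|^2$.

Define the residual error $z_k\triangleq\hat w_k-w_k$ and $Z_k\triangleq\col(z_{k-1},\dots,z_{k-\nh})$, so that $\phi_k=\phi_k^\circ+JZ_k$. Given $\bar\theta\in\SE$, write
\[
\theta_k=\bar\theta+\eta_kT+\delta_kK,\qquad H_k\triangleq\theta_kJ,\qquad \bar H\triangleq\bar\theta J.
\]
Thus $\eta_k$ is the identifiable error, which does not depend on $\bar\theta$, and $\delta_k$ is the position along $\SE$. For all $i,k\ge0$,
\begin{equation}
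\label{eqn: residual}
y_i-\theta_k\phi_i=w_i-\eta_k\psi_i-H_kZ_i.
\end{equation}
Finally, define
\[
\Psi_k\triangleq\sum_{i<k}\psi_i\psi_i^\rmT,\quad
W_k\triangleq\sum_{i<k}w_i\psi_i^\rmT,\quad
X_k\triangleq\sum_{i<k}Z_i\psi_i^\rmT,\quad
B_k\triangleq\sum_{i<k}w_iZ_i^\rmT,\quad
S_k\triangleq\sum_{i<k}Z_iZ_i^\rmT.
\]
Lemma \ref{lem: averaging}, and Lemma \ref{lem: martingale}(ii) applied to $2^{-j/2}\psi_i$ on the block $2^j\le i<2^{j+1}$, give
\begin{equation}
\label{eqn: Psi W}
\Psi_k=kI+O(k^{1/2+}),\qquad W_k/\sqrt k=O(s^{0+}).
\end{equation}

\subsection{Self-Excitation under a Positive Real Condition}

In this subsection, we assume that there are $h\in(0,1)$ and $\bar\theta\in\SE$ whose noise polynomial $\bar C$ satisfies
\begin{equation}
\label{eqn: PR}
\max_{|x|=1}\|\bar C(x)-I\|\le h.
\end{equation}
This is the classical condition that $\bar C^{-1}-\frac12I$ be strictly positive real, required here of just one equivalent model. It holds if $\sqrt\nh\,\eps\le h$, and hence for all sufficiently large $\nh$. Define
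\begin{equation}
\label{eqn: constants}
\sigma\triangleq p\lambda_{\min}(\Sigma),\qquad
\kappa\triangleq\frac{2N\tr\Sigma}{1-h^2},\qquad
\ell\triangleq p\log\frac\kappa\sigma,\qquad
\gamma\triangleq\frac\sigma\nh\,e^{-\ell-2\sqrt{\nh\ell}}.
\end{equation}
We begin with three lemmas. The first is the energy estimate of \cite{LW}, which we prove because its constant is needed.

\begin{lem}
\label{lem: energy}
Assume \eqref{eqn: PR}, and let $b_i\triangleq e_i-w_i$. Then
\begin{equation}
\label{eqn: energy}
\sum_{i<k}|z_i|^2\le A_k\triangleq\sum_{i<k}\big[(1-d_i)|b_i|^2+d_i|w_i|^2\big]\le(\kappa+o(1))s.
\end{equation}
Moreover, $\sum_{i<k}d_i=O(s)$, $\theta_k=O(\sqrt s)$, $\eta_k=O(s/\sqrt k)$, $X_k=O(\sqrt{ks})$, $B_k=O(s^{1/2+})$, $|\phi_k|+|e_k|=O(k^{0+})$, and
\begin{align}
(B_k-\eta_kX_k^\rmT-H_kS_k)\Lambda^\rmT&=O(1+|\theta_k|),\label{eqn: N1}\\
k\eta_k&=W_k-H_kX_k+O(k^{0+}).\label{eqn: N2}
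\end{align}
\end{lem}

\begin{proof}
The sequences $b_i$, $d_i$, and $Z_i$ are predictable, and
\begin{equation}
\label{eqn: z split}
z_i=(1-d_i)b_i-d_iw_i.
\end{equation}
Convexity gives the first inequality in \eqref{eqn: energy}. Let $V_k\triangleq\tr[(\theta_k-\bar\theta)P_k^{-1}(\theta_k-\bar\theta)^\rmT]$. The value of \eqref{eqn: cost} at $\bar\theta$ exceeds the minimum by $V_k$. Since $y_i-\bar\theta\phi_i=w_i-\bar HZ_i$, this reads
\[
V_k+A_k=V_0+\sum_{i<k}|\bar HZ_i|^2+2\sum_{i<k}d_i|w_i|^2-2\sum_{i<k}w_i^\rmT[\bar HZ_i+(1-d_i)b_i].
\]
By \eqref{eqn: PR} and Parseval's identity, the first sum is at most $h^2A_k+O(1)$. By Lemma \ref{lem: martingale}(i), the last sum is $O((1+A_k)^{2/3})$, and
\[
\sum_{i<k}d_i|w_i|^2=\tr\Sigma\sum_{i<k}d_i+O\Big(\big(1+\textstyle\sum_{i<k}d_i\big)^{2/3}\Big).
\]
Since $\tr P_k^{-1}=O(k+A_k)$, \eqref{eqn: leverage} gives $\sum_{i<k}d_i\le N\log(k+A_k)+O(1)$. Together these estimates yield \eqref{eqn: energy}, $\sum_{i<k}d_i=O(s)$, and $V_k=O(s)$.

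Hence $\theta_k=O(\sqrt s)$, and the bounds on $\phi_k$ and $e_k$ follow. The Cauchy--Schwarz inequality bounds $X_k$, and Lemma \ref{lem: martingale}(i) bounds $B_k$. The inequality $\sum_{i<k}|\eta_k\psi_i+(H_k-\bar H)Z_i|^2\le V_k$ gives $k|\eta_k|^2=O(s^2)$. Finally, by \eqref{eqn: residual}, the normal equation of \eqref{eqn: cost} is
\[
\sum_{i<k}(w_i-\eta_k\psi_i-H_kZ_i)\phi_i^\rmT=(\theta_k-\theta_0)P_0^{-1}.
\]
Multiplying by $K^\rmT$ gives \eqref{eqn: N1}, since $K\phi_i=\Lambda Z_i$. Multiplying by $T^\rmT$, and using $T\phi_i=\psi_i+TJZ_i$, \eqref{eqn: Psi W}, and the preceding bounds, gives \eqref{eqn: N2}.
\end{proof}

Lemma \ref{lem: innovation} shows that a definite part of the residual error cannot be predicted linearly from its own past. The proof does not require the identified noise polynomial to be stable or bounded.

\begin{lem}
\label{lem: innovation}
Assume \eqref{eqn: PR}. Then, almost surely, for all $a=[a_1\ \cdots\ a_\nh]$ with $a_j\in\BBR^{1\times p}$,
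\[
\liminf_{k\to\infty}aS_ka^\rmT/s\ge\sigma|a_1|^2.
\]
\end{lem}

\begin{proof}
Let $L\triangleq\E[\psi_{i+1}w_i^\rmT]\Sigma^{-1}$. By (A2), $\psi_i'\triangleq\psi_{i+1}-Lw_i$ is predictable. Since $w_i$ is a subvector of $\phi_{i+1}^\circ$, it is a linear function of $\psi_{i+1}$, and therefore $w_i=\Sigma L^\rmT\psi_{i+1}$. We correlate the residual error with
\[
g_i\triangleq W_iLw_i/i=O(i^{-1/2+}).
\]

First, we compute the energy of $g_i$. The matrix $Y_i\triangleq W_iL\Sigma^{1/2}$ has increments $\Delta_i=w_iw_{i-1}^\rmT\Sigma^{-1/2}$, with $\E\Delta_i\Delta_i^\rmT=p\Sigma$. Sum the identity
\[
\frac{Y_{i+1}Y_{i+1}^\rmT}{i+1}-\frac{Y_iY_i^\rmT}{i}
=\frac{Y_i\Delta_i^\rmT+\Delta_iY_i^\rmT}{i+1}+\frac{\Delta_i\Delta_i^\rmT}{i+1}-\frac{Y_iY_i^\rmT}{i(i+1)}
\]
over $i<k$. By \eqref{eqn: Psi W}, the left side sums to $O(s^{0+})$. By Lemma \ref{lem: martingale}(i), the first term on the right sums to $O(s^{1/2+})$. By the strong law and summation by parts, the second sums to $(p\Sigma+o(1))s$. Furthermore, $\sum_i(g_ig_i^\rmT-Y_iY_i^\rmT/i^2)$ converges by Lemma \ref{lem: martingale}(i). Hence
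\begin{equation}
\label{eqn: g energy}
\sum_{i<k}g_ig_i^\rmT=(p\Sigma+o(1))s.
\end{equation}

Next, by \eqref{eqn: z split}, $Z_{i+1}=Z_i'-\col(d_iw_i,0,\dots,0)$, where $Z_i'$ is predictable. Both $\sum_{i<k}|Z_i'|^2$ and $\sum_{i<k}d_i|w_i|^2$ are $O(s)$. Lemma \ref{lem: martingale}(i) therefore shows that $\sum_{i<k}Z_{i+1}w_i^\rmT=O(s)$, and that $\sum_ic_iZ_{i+1}w_i^\rmT$ converges for predictable scalars $c_i=O(i^{-1/4})$. The first fact gives $X_kL=O(s)$, so \eqref{eqn: N2} implies
\begin{equation}
\label{eqn: eta L}
\eta_iL=W_iL/i+O(i^{-1+}).
\end{equation}
The second fact shows that $\sum_iZ_{i+1}g_i^\rmT$ and $\sum_iH_iZ_{i+1}g_i^\rmT$ converge.

Now \eqref{eqn: residual} and \eqref{eqn: eta L} give
\begin{equation}
\label{eqn: z and g}
z_{i+1}=-g_i-\eta_i\psi_i'-H_iZ_{i+1}-(\theta_{i+2}-\theta_i)\phi_{i+1}+O(i^{-1+}).
\end{equation}
The series $\sum_i\eta_i\psi_i'g_i^\rmT$ converges by Lemma \ref{lem: martingale}(i), since its predictable coefficients are $O(i^{-1+})$. By \eqref{eqn: leverage} and $P_{i+1}\le P_0$, we have $\phi_{i+1}^\rmT P_{i+1}\phi_{i+1}=d_{i+1}O(i^{0+})$. Thus
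\[
|(\theta_{i+2}-\theta_i)\phi_{i+1}|\le d_{i+1}|e_{i+1}|+|e_i|\,|\phi_i^\rmT P_{i+1}\phi_{i+1}|\le(d_i+d_{i+1})O(i^{0+}).
\]
This is summable after multiplication by $|g_i|$, because $\sum_{i<k}d_i=O(s)$. It follows from \eqref{eqn: z and g} that $\sum_{i<k}z_{i+1}g_i^\rmT=-\sum_{i<k}g_ig_i^\rmT+O(1)$. The other blocks of $Z_{i+2}$ are blocks of $Z_{i+1}$, so
\[
\sum_{i<k}(aZ_{i+2})(a_1g_i)=-\sum_{i<k}(a_1g_i)^2+O(1).
\]
The Cauchy--Schwarz inequality and \eqref{eqn: g energy} complete the proof.
\end{proof}

Lemma \ref{lem: Toeplitz} turns this bound into an eigenvalue bound. It will be essential that the loss is subexponential in $\nh$.

\begin{lem}
\label{lem: Toeplitz}
Let $S$ be a symmetric block Toeplitz matrix with $\nh\times\nh$ blocks of size $p\times p$. Suppose that $S_{11}\le\kappa I$ and that $aSa^\rmT\ge\sigma|a_1|^2$ for all $a$. Then $S\ge\gamma I$.
\end{lem}

\begin{proof}
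Shifting the first nonzero block of $a$ to the first position shows that $S$ is positive definite. Let $\col(x_1,\dots,x_\nh)$ be a centered random vector with covariance $S$. Let $f_j$ be the residual of $x_1$ on $x_2,\dots,x_j$, and let $\bar f_j$ be the residual of $x_j$ on $x_1,\dots,x_{j-1}$, both normalized to have identity covariance. Let $\bar f_j'$ be $\bar f_j$ with all indices increased by one, and let $\rho_j\triangleq\E f_j\bar f_j'^\rmT$. The normalizations can be chosen so that $f_1=\bar f_1=S_{11}^{-1/2}x_1$ and
\[
f_{j+1}=(I-\rho_j\rho_j^\rmT)^{-1/2}(f_j-\rho_j\bar f_j'),\qquad
\bar f_{j+1}=(I-\rho_j^\rmT\rho_j)^{-1/2}(\bar f_j'-\rho_j^\rmT f_j).
\]
The covariance of the unnormalized residual of $x_1$ on $x_2,\dots,x_\nh$ is at least $\sigma I$, and its determinant is $\det S_{11}\prod_j\det(I-\rho_j\rho_j^\rmT)$. Hence $\prod_j(1-\|\rho_j\|^2)\ge e^{-\ell}$, and so $\sum_j\|\rho_j\|\le\sqrt{\nh\ell}$. The coefficient matrices of all $f_j$ and $\bar f_j$ therefore have norm at most
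\[
\sigma^{-1/2}\prod_j\frac{1+\|\rho_j\|}{(1-\|\rho_j\|^2)^{1/2}}\le\sigma^{-1/2}e^{\ell/2+\sqrt{\nh\ell}}.
\]
The vector $\col(\bar f_1,\dots,\bar f_\nh)$ has identity covariance. Thus $\|S^{-1}\|$ is the squared norm of its coefficient matrix, which is at most $1/\gamma$.
\end{proof}

Theorem \ref{theo: excitation} shows that ELS excites every unidentifiable direction, and that its residual errors take over the role of the regularization term. For large $k$, define $\tilde S_k\triangleq S_k-X_k\Psi_k^{-1}X_k^\rmT$.

\begin{theo}
\label{theo: excitation}
Assume (A1)--(A3) and \eqref{eqn: PR}. For every initialization, the following hold almost surely.
\begin{itemize}
\item[(i)] $(\gamma-o(1))sI\le\tilde S_k\le S_k\le(\nh\kappa+o(1))sI$.
\item[(ii)] There is $c>0$ such that, for all large $k$ and all row vectors $a=\alpha T+\beta K$,
\begin{equation}
\label{eqn: information}
c(k|\alpha|^2+s|\beta|^2)\le aP_k^{-1}a^\rmT\le c^{-1}(k|\alpha|^2+s|\beta|^2).
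\end{equation}
Thus $P_k^{-1}$ has $r$ eigenvalues of exact order $k$ and $\nu$ eigenvalues of exact order $\log k$.
\item[(iii)] $\theta_k-\Theta(\tilde S_k)=O(s^{-1/2+})$. In particular, $\theta_k$ is bounded and $\limsup_k|H_k|\le\eps\sqrt{\nh\kappa/\gamma}$.
\end{itemize}
\end{theo}

\begin{proof}
The upper bound in (i) follows from \eqref{eqn: energy}. That estimate also provides, for each large $k$, an index $k'\in[k/2,k]$ with $|Z_{k'}|\le1$. Consecutive blocks along a diagonal of $S_{k'}$ differ by products of blocks of $Z_{k'}$ and of $Z_0$. Hence every limit point of $S_{k'}/s$ is block Toeplitz, and by Lemmas \ref{lem: energy}--\ref{lem: Toeplitz} it is at least $\gamma I$. Thus $S_k\ge S_{k'}\ge(\gamma-o(1))sI$. Next, write
\[
\tilde S_k=\sum_{i<k}(Z_i-X_k\Psi_k^{-1}\psi_i)(Z_i-X_k\Psi_k^{-1}\psi_i)^\rmT,
\]
and keep only the terms with $i<k/s$. Since $X_k=O(\sqrt{ks})$, we have $\sum_{i<k/s}|X_k\Psi_k^{-1}\psi_i|^2=O(1)$. Therefore $\tilde S_k\ge S_{\lfloor k/s\rfloor}-O(\sqrt s)I$, and (i) follows from $\log(k/s)\sim s$.

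For (ii), note that $a\phi_i=\alpha\psi_i+aJZ_i$. Minimizing over the coefficient of $\psi_i$ gives $aP_k^{-1}a^\rmT\ge aJ\tilde S_kJ^\rmT a^\rmT$. Also, $\alpha\Psi_k\alpha^\rmT\le2aP_k^{-1}a^\rmT+2aJS_kJ^\rmT a^\rmT$. By (i), both $s|aJ|^2$ and $k|\alpha|^2$ are bounded by a constant times $aP_k^{-1}a^\rmT$. Since $aJ=\alpha TJ+\beta\Lambda$, the lower bound follows. The upper bound follows from $\Psi_k=O(k)$ and $S_k=O(s)$.

For (iii), \eqref{eqn: N2} and \eqref{eqn: Psi W} give $\eta_kX_k^\rmT=(W_k-H_kX_k)\Psi_k^{-1}X_k^\rmT+o(1)$. Substituting this into \eqref{eqn: N1} yields
\[
H_k\tilde S_k\Lambda^\rmT=(B_k-W_k\Psi_k^{-1}X_k^\rmT)\Lambda^\rmT+O(\sqrt s)=O(s^{1/2+}).
\]
Insert $H_k=\bar H+\delta_k\Lambda+O(s/\sqrt k)$ and solve for $\delta_k$ using (i). Proposition \ref{prop: Theta} then gives (iii).
\end{proof}

\subsection{Convergence with Sufficiently High Model Order}

It remains to determine the weight, which itself depends on the estimates. We first define the weight that results when the noise coefficients are held fixed.

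Let $\SB\triangleq\{H\in\BBR^{p\times p\nh}:|H|\le1/(8\sqrt\nh)\}$. For $H\in\SB$ and $\zeta\in\BBR^{p\times r}$, let $z_i(H,\zeta)$ be the stationary solution of
\begin{equation}
\label{eqn: frozen}
z_i(H,\zeta)=-\zeta\psi_i-HZ_i(H,\zeta),\qquad Z_i(H,\zeta)\triangleq\col\big(z_{i-1}(H,\zeta),\dots,z_{i-\nh}(H,\zeta)\big).
\end{equation}
Define a linear operator $\SA_H$ and matrix-valued quadratic forms $Q_H$ and $U_H$ by
\begin{gather}
\SA_H\zeta\triangleq\tfrac12\zeta+H\,\E[Z_0(H,\zeta)\psi_0^\rmT],\qquad
Q_H(\zeta)\triangleq\E[Z_0(H,\zeta)Z_0(H,\zeta)^\rmT],\nonumber\\
U_H(\zeta)\triangleq\int_0^\infty Q_H(e^{-\tau\SA_H}\zeta)\,d\tau,\qquad
\Gamma(H)\triangleq\E\,U_H(w_0\psi_0^\rmT).\label{eqn: Gamma}
\end{gather}
We write $U_H(\zeta,\zeta')$ for the associated symmetric bilinear form. The function $\Gamma$ depends only on the second-order statistics of $(u,y,w)$. It does not depend on the choice of $T$, which changes $\psi_i$ only by an orthogonal transformation. Lemma \ref{lem: Gamma} bounds $\Gamma$ in terms of
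\[
\mu\triangleq48\,\nh^{3/2}N\tr\Sigma.
\]

\begin{lem}
\label{lem: Gamma}
The functions $\SA_H$, $Q_H$, $U_H$, and $\Gamma(H)$ are well defined and analytic in $H$ near $\SB$. On $\SB$,
\[
\|e^{-\tau\SA_H}\|\le e^{-\tau/6},\qquad |U_H(\zeta,\zeta')|\le6\nh|\zeta||\zeta'|,\qquad |\Gamma(H)|\le\mu,
\]
and $\Gamma$ has Lipschitz constant at most $\mu$. Moreover, $\Gamma(0)\ge\sigma I$ and $\Gamma(0)_{11}=r\Sigma$.
\end{lem}

\begin{proof}
Allow complex $H$ with $|H|\le1/(4\sqrt\nh)$, keeping ordinary transposes. The norms of the blocks of $H$ then sum to at most $1/4$. Hence \eqref{eqn: frozen} is solved by a Neumann series, which is holomorphic in $H$ and whose impulse response decays exponentially, uniformly in $H$. The $L^2$ norms of $z_0(H,\zeta)$ and $HZ_0(H,\zeta)$ are at most $\frac43|\zeta|$ and $\frac13|\zeta|$, respectively. Bessel's inequality gives $\|\SA_H-\frac12I\|\le\frac13$, and thus the bound on $e^{-\tau\SA_H}$.

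Since $|Q_H(\zeta,\zeta')|\le\frac{16}9\nh|\zeta||\zeta'|$, the bound on $U_H$ follows, and $|\Gamma(H)|\le6\nh N\tr\Sigma$. Cauchy's estimate on discs of radius $1/(8\sqrt\nh)$ gives the Lipschitz constant.

Finally, $U_0=Q_0$, so $\Gamma(0)_{jl}=\E[\psi_{-j}^\rmT\psi_{-l}]\Sigma$. Choose $T$ so that the first $p$ entries of $\psi_i$ are $\Sigma^{-1/2}w_{i-1}$. These entries contribute $pI$ to the matrix $(\E\psi_{-j}^\rmT\psi_{-l})_{j,l}$, and the remaining entries contribute a positive-semidefinite matrix. Hence $\Gamma(0)\ge\sigma I$.
\end{proof}

From now on, let $\kappa$ and $\gamma$ be given by \eqref{eqn: constants} with $h=\frac12$, and assume that
\begin{equation}
\label{eqn: small}
\eps_1\triangleq\eps\sqrt{2\mu/\gamma}\le\frac{\gamma}{8p\mu}.
\end{equation}
Since $\gamma\le\sigma\le\tr\Sigma$, this implies $\eps\le\eps_1<1/(8\sqrt\nh)$. Thus \eqref{eqn: PR} holds with $h=\frac12$. Since $\nh\kappa\le\mu$, Theorem \ref{theo: excitation}(iii) shows that $H_k\in\SB$ for all large $k$. In expressions defined only on $\SB$, we replace $H_k$ by $0$ at the finitely many other times.

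Let $\zeta_k\triangleq\sqrt k\,\eta_k$. Lemma \ref{lem: tracking} shows that the residual error follows \eqref{eqn: frozen}, and that $H_k$ hardly moves while the sample size doubles.

\begin{lem}
\label{lem: tracking}
Assume \eqref{eqn: small}. Then
\begin{gather}
|H_{k+1}-H_k|+|\zeta_{k+1}-\zeta_k|+|\sqrt kZ_k-Z_k(H_k,\zeta_k)|=O(k^{-1/2+}),\qquad d_k=O(k^{-1+}),\label{eqn: fast}\\
|\zeta_k|+|X_k|/\sqrt k=O(s^{0+}),\qquad S_k=\sum_{i<k}\frac{Q_{H_i}(\zeta_i)}{i}+O(1),\label{eqn: middle}\\
(\bar H+\delta_k\Lambda)S_k\Lambda^\rmT=B_k\Lambda^\rmT+O(s^{0+}).\label{eqn: N3}
\end{gather}
Moreover, $\max_{k\le i\le2k}|H_i-H_k|=O(s^{-1+})$ as $k$ runs through the powers of two.
\end{lem}

\begin{proof}
By \eqref{eqn: residual}, $z_k=-\eta_{k+1}\psi_k-H_{k+1}Z_k$. Hence $|z_k|\le O(k^{-1/2+})+\frac18\max_{1\le j\le\nh}|z_{k-j}|$ for large $k$, and so $z_k=O(k^{-1/2+})$. Then \eqref{eqn: information} gives
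\[
d_k=O(|T\phi_k|^2/k+|\Lambda Z_k|^2/s)=O(k^{-1+}).
\]
Since $\tr[(\theta_{k+1}-\theta_k)P_{k+1}^{-1}(\theta_{k+1}-\theta_k)^\rmT]=d_k|e_k|^2$, a second use of \eqref{eqn: information} gives $\eta_{k+1}-\eta_k=O(k^{-1+})$ and $\delta_{k+1}-\delta_k=O(k^{-1/2+})$. This bounds the increments in \eqref{eqn: fast}. It also shows that, uniformly for $k-s^2\le i<k$,
\[
z_i=-\eta_k\psi_i-H_kZ_i+O(k^{-1+}).
\]
Subtract \eqref{eqn: frozen} with parameters $(H_k,\eta_k)$. The resulting recursion contracts by the factor $1/8$ every $\nh$ steps, and its initial value is $O(k^{0+})$. Thus $Z_k-Z_k(H_k,\eta_k)=O(k^{-1+})$, which proves \eqref{eqn: fast}.

By Cauchy's estimate, the derivative in $H$ of the impulse response of \eqref{eqn: frozen} decays exponentially, uniformly on $\SB$. In view of \eqref{eqn: fast} and $\zeta_k=O(s)$, Lemma \ref{lem: averaging} therefore applies to every quadratic form in $(\psi_i,Z_i(H_i,\zeta_i))$ whose coefficients are polynomial in $\zeta_i$ and smooth in $H_i$. It allows such a form to be replaced by its expectation with the parameters held fixed. We call this step \emph{averaging}. Its total error is $O(1)$ in sums weighted by $1/i$, and $O(k^{3/8+})$ in sums weighted by $1/\sqrt i$.

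Averaging gives the formula for $S_k$ in \eqref{eqn: middle}. Since $|\E Z_0(H,\zeta)\psi_0^\rmT|\le2\sqrt\nh|\zeta|$, it also gives
\[
|X_k|\le2\sqrt\nh\,I_k+O(k^{3/8+}),\qquad I_k\triangleq\sum_{i<k}|\eta_i|.
\]
By \eqref{eqn: N2} and \eqref{eqn: Psi W}, $k|\eta_k|\le\frac14I_k+\sqrt k\,O(s^{0+})$. Hence $I_{k+1}\le(1+\frac1{4k})I_k+k^{-1/2}O(s^{0+})$. Iterating gives $I_k=\sqrt k\,O(s^{0+})$, which proves \eqref{eqn: middle}. Now $\eta_kX_k^\rmT=O(s^{0+})$ and $\theta_k$ is bounded, so \eqref{eqn: N1} becomes \eqref{eqn: N3}.

Finally, let $k$ be a power of two and $k\le i\le2k$. Then $S_i-S_k=O(s^{0+})$ by \eqref{eqn: middle}, and so $B_i-B_k=O(s^{0+})$ by Lemma \ref{lem: martingale}(ii). Subtracting \eqref{eqn: N3} at $k$ from \eqref{eqn: N3} at $i$ gives $(\delta_i-\delta_k)\Lambda S_i\Lambda^\rmT=O(s^{0+})$. The last claim follows from Theorem \ref{theo: excitation}(i).
\end{proof}

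Lemma \ref{lem: Poisson} performs a second averaging, over the fluctuations of $\zeta_k$ on the time scale $\log k$.

\begin{lem}
\label{lem: Poisson}
Assume \eqref{eqn: small}. Then
\begin{equation}
\label{eqn: Poisson}
\sum_{i<k}\frac{Q_{H_i}(\zeta_i)}i=\sum_{i<k}\frac{\Gamma(H_i)}i+\tilde B_k+O(s^{0+}),\qquad
\tilde B_k\triangleq\sum_{i<k}\frac{2U_{H_i}(\zeta_i,w_i\psi_i^\rmT)}{\sqrt i}=O(s^{1/2+}).
\end{equation}
The same holds if $Q_H$ is replaced by any family of quadratic forms that is smooth near $\SB$, with $U_H$ and $\Gamma$ defined from that family by \eqref{eqn: Gamma}.
\end{lem}

\begin{proof}
Let $t$ be a power of two. For $t\le i\le2t$, define $\xi_i\triangleq(W_i-H_tX_i)/\sqrt i$. By \eqref{eqn: N2} and Lemma \ref{lem: tracking},
\begin{equation}
\label{eqn: freeze}
|\xi_i-\zeta_i|+|H_t-H_i|=O(s_t^{-1+}).
\end{equation}
For $t\le i<2t$, the definitions of $W_i$ and $X_i$ and \eqref{eqn: fast} give
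\[
\xi_{i+1}-\xi_i=\frac{w_i\psi_i^\rmT}{\sqrt i}-\frac{D_i}{i}+O(i^{-3/2+}),\qquad
D_i\triangleq\tfrac12\xi_i+H_tZ_i(H_i,\zeta_i)\psi_i^\rmT.
\]
Consequently,
\begin{equation}
\label{eqn: Ito}
U_{H_t}(\xi_{i+1})-U_{H_t}(\xi_i)=\frac{2U_{H_t}(\xi_i,w_i\psi_i^\rmT)}{\sqrt i}+\frac{U_{H_t}(w_i\psi_i^\rmT)}i-\frac{2U_{H_t}(\xi_i,D_i)}i+O(i^{-3/2+}).
\end{equation}
We sum \eqref{eqn: Ito} over $i<k$, block by block. Note that errors of size $O(s_t^{-1+})$ per block add up to $O(s^{0+})$.

The left side telescopes within each block. By \eqref{eqn: freeze} and \eqref{eqn: middle}, the mismatch between consecutive blocks is $O(s_t^{-1+})$, so the total is $O(s^{0+})$.

The first term on the right sums to $\tilde B_k+O(1)$. Indeed, by \eqref{eqn: freeze}, the difference is a martingale with predictable coefficients $O(s_i^{-1+})|\psi_i|/\sqrt i$, and these are square summable. The bound on $\tilde B_k$ follows from Lemma \ref{lem: martingale}(i) and $\sum_{i<k}|\zeta_i|^2|\psi_i|^2/i=O(s^{1+})$.

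In the second term, Lemma \ref{lem: martingale}(i) lets us replace $w_iw_i^\rmT$ by $\Sigma$, and Lemma \ref{lem: averaging} then lets us replace $\psi_i\psi_i^\rmT$ by $I$, with total error $O(1)$. The result is $\Gamma(H_t)/i=[\Gamma(H_i)+O(s_t^{-1+})]/i$.

Lemma \ref{lem: averaging} applies to the third term as well, since within a block $H_t$ is constant and $\xi_{i+1}-\xi_i=O(i^{-1/2+})$. By \eqref{eqn: freeze}, the averaged numerator is $2U_{H_i}(\zeta_i,\SA_{H_i}\zeta_i)+O(s_t^{-1+})$. Differentiating $U_H(e^{-\tau\SA_H}\zeta)$ at $\tau=0$ shows that $2U_H(\zeta,\SA_H\zeta)=Q_H(\zeta)$. This proves \eqref{eqn: Poisson}. The argument used only that $Q_H$ is a smooth family of quadratic forms.
\end{proof}

Theorem \ref{theo: main} is the main result. It gives the model selected by ELS and the rate of convergence.

\begin{theo}
\label{theo: main}
Assume (A1)--(A3). There is $c_0>0$, depending only on $m$, $p$, and the condition number of $\Sigma$, such that \eqref{eqn: small} holds whenever
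\begin{equation}
\label{eqn: order condition}
\eps\le\exp\big(-c_0\sqrt{\nh\log2\nh}\,\big).
\end{equation}
In particular, \eqref{eqn: small} holds for all sufficiently large $\nh$, and for all $\nh\ge\max\{n,1\}$ if $C=I$. Under \eqref{eqn: small}, there is exactly one $\theta^*\in\SE$ such that
\begin{equation}
\label{eqn: fixed point}
|\theta^*J|\le\eps_1,\qquad \theta^*=\Theta(\Gamma^*),\qquad\text{where }\Gamma^*\triangleq\Gamma(\theta^*J).
\end{equation}
For every initialization of \eqref{eqn: ELS1} and \eqref{eqn: ELS2}, the following hold.
\begin{itemize}
\item[(i)] Almost surely, $\theta_k-\theta^*=O((\log k)^{-1/2+})$, and the distance from $\theta_k$ to $\SE$ is $k^{-1/2}O((\log k)^{0+})$.
\item[(ii)] Almost surely, $S_k/\log k\to\Gamma^*$ and $\frac1{\log k}\sum_{i<k}|e_i-w_i|^2\to\tr\Gamma_{11}^*$.
\item[(iii)] If $\nu\ge1$, as is the case when $\nh>n$, then
\[
\sqrt{\log k}\,(\theta_k-\theta^*)\to\Xi K\quad\text{in distribution},
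\]
where $\Xi\in\BBR^{p\times\nu}$ is centered Gaussian with nonsingular covariance. If $\eps=0$, then the covariance of $\operatorname{vec}\Xi$ is $(\Lambda\Gamma(0)\Lambda^\rmT)^{-1}\otimes\Sigma$.
\end{itemize}
\end{theo}

\begin{proof}
Condition \eqref{eqn: small} holds if $12p\,\eps\le(\gamma/\mu)^{3/2}$. By \eqref{eqn: constants}, $\ell\le c\log2\nh$ and $\log(\mu/\gamma)\le c\sqrt{\nh\log2\nh}$, where $c$ depends only on $m$, $p$, and the condition number of $\Sigma$. This gives \eqref{eqn: order condition}, and Proposition \ref{prop: equiv} gives the two particular cases.

\emph{Existence of $\theta^*$.} If $|H|\le\eps_1$, then Lemma \ref{lem: Gamma} and \eqref{eqn: small} give $\frac\sigma2I\le\Gamma(H)\le\mu I$. By Proposition \ref{prop: Theta}, the continuous map $H\mapsto\Theta(\Gamma(H))J$ sends the ball $|H|\le\eps_1$ into itself. Brouwer's theorem gives a solution of \eqref{eqn: fixed point}. Let $\theta^*$ be any solution. We show that $\theta_k\to\theta^*$, which also proves uniqueness.

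\emph{Convergence.} Changing $\bar\theta$ does not change $\bar H+\delta_k\Lambda$, so we may take $\bar\theta=\theta^*$ in \eqref{eqn: N3}. Let $H^*\triangleq\theta^*J$ and $M_k\triangleq(B_k-H^*\tilde B_k)\Lambda^\rmT=O(s^{1/2+})$. Proposition \ref{prop: Theta} gives $H^*\Gamma^*\Lambda^\rmT=0$. Hence \eqref{eqn: middle}, \eqref{eqn: N3}, and \eqref{eqn: Poisson} imply
\begin{equation}
\label{eqn: master}
\delta_k\Lambda S_k\Lambda^\rmT=M_k-\sum_{i<k}\frac{H^*[\Gamma(H_i)-\Gamma^*]\Lambda^\rmT}i+O(s^{0+}).
\end{equation}
Here $H_i-H^*=\delta_i\Lambda+O(i^{-1/2+})$ and $\mu|H^*|\le\gamma/8$. Let $I_k\triangleq\sum_{i<k}|\delta_i|/i$. By Theorem \ref{theo: excitation}(i), for large $k$,
\[
s|\delta_k|\le\tfrac14I_k+O(s^{1/2+}),\qquad\text{and so}\qquad I_{k+1}\le\Big(1+\frac1{4ks}\Big)I_k+\frac{O(s^{-1/2+})}k.
\]
The product $\prod_{2\le i<k}(1+\frac1{4is_i})$ is of exact order $s^{1/4}$. Iterating therefore gives $I_k=O(s^{1/2+})$, and hence $\delta_k=O(s^{-1/2+})$. Together with \eqref{eqn: middle}, this proves (i). It then follows from \eqref{eqn: middle} and \eqref{eqn: Poisson} that
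\begin{equation}
\label{eqn: S limit}
S_k=s\Gamma^*+O(s^{1/2+}).
\end{equation}
Since $e_i-w_i=z_i+d_ie_i=z_i+O(i^{-1+})$, this proves (ii).

\emph{Linearization.} Let $R\triangleq\Lambda\Gamma^*\Lambda^\rmT$. By \eqref{eqn: S limit} and Theorem \ref{theo: excitation}(i), $R\ge\gamma I$. Let $\Gamma'$ be the derivative of $\Gamma$ at $H^*$, and define an operator on $\BBR^{p\times\nu}$ by $\SD\delta\triangleq H^*\Gamma'[\delta\Lambda]\Lambda^\rmT R^{-1}$. Then $\|\SD\|\le\frac18$. By (i), \eqref{eqn: S limit}, and Taylor's theorem, \eqref{eqn: master} becomes
\[
s\delta_k=x_k+O(s^{0+}),\qquad x_k\triangleq M_kR^{-1}-\sum_{i<k}\SD\delta_i/i.
\]
With $\omega_k\triangleq(M_{k+1}-M_k)R^{-1}$, it follows that
\[
x_{k+1}=\Big(I-\frac{\SD}{ks}\Big)x_k+\omega_k+\frac{O(s^{-1+})}k.
\]
Write $\tau^\SD\triangleq e^{\SD\log\tau}$, so that $\|\tau^\SD\|\le\max\{\tau,1/\tau\}^{1/8}$. Since $s_{k+1}^\SD(I-\SD/(ks))=s^\SD(I+O(k^{-2}))$, multiplying by $s_{k+1}^\SD$ and summing gives
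\begin{equation}
\label{eqn: array}
\sqrt s\,\delta_k=\frac1{\sqrt s}\sum_{i<k}\Big(\frac{s_{i+1}}s\Big)^{\SD}\omega_i+O(s^{-1/4+}).
\end{equation}

\emph{The limiting covariance.} The martingale differences $\omega_i$ satisfy
\begin{equation}
\label{eqn: omega}
\omega_iR=w_iZ_i^\rmT\Lambda^\rmT-\frac2{\sqrt i}H^*U_{H_i}(\zeta_i,w_i\psi_i^\rmT)\Lambda^\rmT.
\end{equation}
They have finite moments because $P_i\le P_0$, so each is bounded by a polynomial in the norms of finitely many data and noise samples. By \eqref{eqn: fast} and averaging, the sum of their conditional covariances over $i<k$ equals $\sum_{i<k}\tilde Q_{H_i}(\zeta_i)/i+O(1)$ for a deterministic smooth family of quadratic forms $\tilde Q_H$. By Lemma \ref{lem: Poisson} and $H_i\to H^*$, this sum divided by $s$ converges almost surely to a deterministic covariance operator $\Omega$.

To see that $\Omega$ is nonsingular, take the Frobenius inner product of \eqref{eqn: omega} with $Y\in\BBR^{p\times\nu}$, where $|Y|=1$. For the first term, the sum of the conditional variances, divided by $s$, tends to
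\[
\tr(Y^\rmT\Sigma YR)\ge\lambda_{\min}(\Sigma)\gamma\ge\gamma^2/p.
\]
For the second term, averaging and Lemma \ref{lem: Poisson}, applied to the form $|\zeta|^2$, give $\sum_{i<k}|\zeta_i|^2|\psi_i|^2/i\le(3r^2\tr\Sigma+o(1))s$. By Lemma \ref{lem: Gamma}, the corresponding upper limit is thus at most
\[
432\,\nh^2r^2(\tr\Sigma)^2\eps_1^2\le\mu^2\eps_1^2<\gamma^2/p.
\]
The triangle inequality now shows that $\Omega$ is positive definite.

\emph{The limit law.} By summation by parts, the conditional covariance of the sum in \eqref{eqn: array}, including the factor $1/\sqrt s$, converges almost surely to
\[
\int_0^1\tau^\SD\,\Omega\,(\tau^\SD)^\rmT d\tau.
\]
The integrand is positive definite and is $O(\tau^{-1/4})$, so the terms with $s_{i+1}\le\tau_0s$ contribute only $O(\tau_0^{3/4})+o(1)$. The weights in \eqref{eqn: array} are $O(s^{-3/8})$ uniformly in $i$, and $\sum_i\E[|\omega_i|^4\mid\SF_i]=\sum_iO(i^{-2+})$ is finite. Lemma \ref{lem: martingale}(iii) therefore gives a nonsingular Gaussian limit for $\sqrt s\,\delta_k$. Since $\sqrt s\,\eta_k\to0$, the limit law in (iii) follows. If $\eps=0$, then $H^*=0$, $\SD=0$, and $\Omega=R^{-1}\otimes\Sigma$.
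\end{proof}

Corollary \ref{cor: limit} compares the limit with the true coefficients.

\begin{cor}
\label{cor: limit}
Assume (A1)--(A3). If $C=I$, then, for every $\nh\ge\max\{n,1\}$, ELS converges almost surely to the true coefficients padded with zeros. In general, $|\theta^*J|$ and $\tr\Gamma_{11}^*-r\tr\Sigma$ tend to zero exponentially as $\nh\to\infty$. Hence, if $C\ne I$ and $\nh$ is sufficiently large, then the limit differs from the padded true coefficients, even when ELS is initialized at them.
\end{cor}

\begin{proof}
If $C=I$, then $\theta^*J=0$, and this determines $\theta^*$ by Proposition \ref{prop: equiv}. In general, $|\theta^*J|\le\eps_1$ and $|\Gamma^*-\Gamma(0)|\le\mu\eps_1$. Both bounds decay exponentially, since $\eps$ does and $\mu$ and $1/\gamma$ grow subexponentially.
\end{proof}

\begin{example}
Let $p=1$, $m=0$, $y_k=w_k$, and $\nh=1$, so that an ARMA$(1,1)$ model is fitted to white noise. Every model with $\hat F_1=\hat C_1$ is equivalent. Here $K=[1\ \ 1]$, $\Lambda=1$, and $\Gamma(0)=\Sigma$. From every initialization, both coefficients converge to zero almost surely, and $\sqrt{\log k}\,\theta_k\to[\Xi\ \ \Xi]$ in distribution, where $\Xi$ is standard normal. \hfill$\diamond$
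\end{example}

\begin{example}
Let $p=1$, $m=0$, $y_k=w_k+cw_{k-1}$ with $c\ne0$ small, and $\nh=2$. The equivalent models are $\hat F=1+fq$ and $\hat C=(1+fq)(1+cq)$. Since $\eps\le c^2$, Theorem \ref{theo: main} applies. The matrix $\Gamma^*$ is Toeplitz and $\Gamma(0)$ is a multiple of $I$, so $\rho\triangleq\Gamma_{12}^*/\Gamma_{11}^*=O(c^2)$ as $c\to0$. The equation $H^*\Gamma^*\Lambda^\rmT=0$ reads
\[
(c+f)(1+\rho c)+cf(\rho+c)=0,
\]
and hence $f=-c+c^3+O(c^4)$. Thus ELS converges to a nearly autoregressive description of a moving average. \hfill$\diamond$
\end{example}

\section{Conclusions}

For stationary ARMAX data satisfying (A1)--(A3), ELS of sufficiently high order converges without any modification, although the model is not identifiable and the true system need not satisfy a positive real condition. As in the noise-free result of \cite{LB}, the limit is the equivalent model that minimizes a regularization term. With noise, that term is generated by the residual errors and grows like $\log k$, so it eventually dominates the one chosen by the user. The distance to the set of equivalent models decays almost like $k^{-1/2}$, whereas the position within that set settles only like $(\log k)^{-1/2}$.

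One case is not settled here. If \eqref{eqn: PR} holds but \eqref{eqn: small} does not, then Theorem \ref{theo: excitation} still gives bounded estimates and logarithmic self-excitation, but we have not proved convergence. It is open whether the equation $\theta=\Theta(\Gamma(\theta J))$, extended beyond $\SB$, can then have several attracting solutions.

\section*{Appendix}

\begin{lema}
\label{lem: martingale}
Let $\alpha_i$ be predictable scalars, and let $\pi$ be a polynomial with $\E\pi(w_i)=0$.
\begin{itemize}
\item[(i)] $\sum_{i<k}\alpha_i\pi(w_i)=O((1+\sum_{i<k}\alpha_i^2)^a)$ for every $a>\frac12$. The series converges almost surely on the event $\sum_i\alpha_i^2<\infty$.
\item[(ii)] If $\sum_{2^j\le i<2^{j+1}}\alpha_i^2=O(j^{0+})$, then $\max_{2^j\le k\le2^{j+1}}|\sum_{2^j\le i<k}\alpha_i\pi(w_i)|=O(j^{0+})$.
\item[(iii)] Consider a square-integrable vector martingale difference array. Suppose that the row sums of the conditional covariances converge in probability to a constant matrix, and those of the conditional fourth moments converge in probability to zero. Then the row sums of the array converge in distribution to a centered Gaussian vector with that covariance.
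\end{itemize}
\end{lema}

\begin{proof}
For (i), see \cite[ch.~2]{CG}. Part (iii) follows from \cite[Corollary 3.1]{HH} and the Cram\'er--Wold device.

For (ii), fix $a>0$. In block $j$, set $\alpha_i$ to zero from the first index at which the running sum of $\alpha_i^2$ exceeds $j^a$. This preserves predictability and almost surely changes only finitely many blocks. For each integer $b\ge1$, Jensen's inequality gives
\[
\Big(\sum\alpha_i^2\pi(w_i)^2\Big)^b\le j^{a(b-1)}\sum\alpha_i^2\pi(w_i)^{2b},
\]
where the sums are over the block. By the inequalities of Burkholder and Doob, the $2b$th moment of the block maximum is $O(j^{ab})$. The maximum therefore exceeds $j^a$ with probability $O(j^{-ab})$. Choose $b>1/a$ and apply the Borel--Cantelli lemma.
\end{proof}

\begin{lema}
\label{lem: averaging}
For $j,l\ge0$, let $\chi_i^{j,l}$ be the product of a fixed entry of $\psi_{i-j}$ and a fixed entry of $\psi_{i-l}$, minus its mean. Then $\sum_{i<k}\chi_i^{0,0}=O(k^{1/2+})$. Furthermore, let $\varrho\in(0,1)$, and let the random scalars $c_i^{j,l}$ satisfy, uniformly in $j$ and $l$,
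\[
c_i^{j,l}=O(i^{0+}),\qquad c_{i+1}^{j,l}-c_i^{j,l}=O(i^{-1/2+})\quad\text{unless $i+1$ is a power of two}.
\]
Then $f_i\triangleq\sum_{j,l\ge0}\varrho^{j+l}c_i^{j,l}\chi_i^{j,l}$ satisfies $\sum_{i<k}f_i/\sqrt i=O(k^{3/8+})$, and $\sum_if_i/i$ converges.
\end{lema}

\begin{proof}
By (A2), $\chi_i^{j,l}$ is a combination of centered products of two entries of $(v,w)$ at fixed lags. The weights are absolutely summable and do not depend on $j$ or $l$. As $i$ varies, each centered product is a martingale difference sequence whose moments are bounded uniformly in the lags. For an integer interval $\mathcal I$, define
\[
Y_{\mathcal I}\triangleq\sum_{j,l\ge0}\varrho^{j+l}\Big|\sum_{i\in\mathcal I}\chi_i^{j,l}\Big|.
\]
The inequalities of Burkholder and Minkowski give $\E Y_{\mathcal I}^b\le c_b|\mathcal I|^{b/2}$ for every $b\ge2$. There are at most $k^2$ intervals in $[0,k)$. Markov's inequality and the Borel--Cantelli lemma thus give $Y_{\mathcal I}\le|\mathcal I|^{1/2}O(k^{0+})$, uniformly over these intervals. This proves the first claim.

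Next, let $t$ be a power of two and $t<k\le2t$. Divide $[t,k)$ into $O(t^{3/4})$ intervals of length at most $t^{1/4}$, and on each replace $c_i^{j,l}$ by its first value. This changes each $f_i$ by $O(t^{-1/4+})$. After the replacement, each interval contributes $O(t^{1/8+})$. Summing over the intervals and the dyadic blocks gives $\sum_{i<k}f_i=O(k^{7/8+})$. Both remaining claims follow by summation by parts.
\end{proof}

\end{document}
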